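# SUPERLINEAR AND FINITE CONVERGENCE OF INEXACT PROXIMAL METHODS WITH FIXED TOLERANCE FOR SOME DEGENERATE MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The unified framework of Solodov and Svaiter finds a zero of a maximal monotone operator $T$ by solving proximal subproblems with a relative error. It converges linearly if $T^{-1}$ is Lipschitz-continuous at zero, and superlinearly if, moreover, the regularization parameters tend to infinity and the tolerances tend to zero. We show that for large classes of operators on $\mathbb R^n$ all three conditions can be dropped, if the centers of the subproblems are chosen differently. Our parameters are bounded, the tolerance is any fixed $\sigma<1$, and no derivatives are used. The enlargement parameter in the added subproblems must be zero or very small. If, near the limit of the iterates, the graph of $T$ is piecewise $C^\infty$ and a Hölder error bound holds with any exponent, then accuracy $\delta$ is reached after $O(\log\log(1/\delta))$ subproblems. The same bound holds for every solvable monotone nonlinear or semidefinite complementarity problem with analytic data. For every semialgebraic $T$ with a zero, a second procedure, using exact arithmetic and no enlargement, finds an exact solution after finitely many subproblems. These results bound the number of subproblems, not the work of choosing their centers.

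**Key words.** Maximal monotone operator, proximal point algorithm, relative error, Hölder error bound, superlinear convergence, finite termination.

## 1 Introduction and Motivation

Let $T$ be a maximal monotone operator on $\mathbb R^n$. This paper is about the problem

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in T(x), \tag{1}$$

whose solution set $S$ is assumed to be nonempty. The proximal point method [18] replaces a point $u$ by $(I+cT)^{-1}(u)$, where $c>0$. Since this resolvent is rarely available exactly, one needs a rule for accepting approximations.

Unifying their methods [19, 20], Solodov and Svaiter [21] accept a triple $(y,v,\varepsilon)$ with $\varepsilon\ge0$ when

$$v\in T^\varepsilon(y),\qquad \|cv+y-u\|^2+2c\varepsilon\le\sigma^2\left(\|cv\|^2+\|y-u\|^2\right). \tag{2}$$

Here $\sigma\in[0,1)$, and

$$T^\varepsilon(y)=\{v\mid \langle v-v',y-y'\rangle\ge-\varepsilon\ \text{ for all }(y',v')\in\operatorname{gph}T\}$$

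is the enlargement introduced in [5]. The center of their next subproblem is

$$u^+=u-\tau\,\frac{\langle v,u-y\rangle-\varepsilon}{\|v\|^2}\,v,\qquad \tau\in[1-\theta,1+\theta], \tag{3}$$

with a fixed $\theta\in(0,1)$. If the parameters $c_k$ stay away from zero and the tolerances $\sigma_k$ stay away from one, the iterates converge to a solution $\bar x$ [21, Theorem 6]. The rate is linear if $T^{-1}$ is Lipschitz-continuous at zero [21, Theorem 8]. With $\tau=1$, it is superlinear if in addition $c_k\to\infty$ and $\sigma_k\to0$ [21, Remark 9]. Thus the superlinear rate needs a regular solution, and it gives up both the regularization and the fixed tolerance.

The regularity assumption has been studied through error bounds of the form

$$\operatorname{dist}(y,S)\le L\|v\|^\alpha\quad\text{for all }(y,v)\in\operatorname{gph}T\text{ near }(\bar x,0), \tag{4}$$

where $\alpha\in(0,1]$. For $\alpha=1$ the linear rate persists without uniqueness of the solution [12, 10]; see [13] for a recent result with relative errors. For $\alpha<1$ and bounded parameters, the rate is in general sublinear [11]. For instance, exact proximal steps with constant $c$ for $T(x)=x^3$ give errors of order $k^{-1/2}$. In fixed dimension, cutting plane methods reduce the gap of a monotone variational inequality at a linear rate [14].

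Faster rates with bounded parameters have been obtained by secant updates [6, 22]. Those results use differentiability at the solution and a Lipschitz-type error bound. Among methods that evaluate derivatives, that of [7] is superlinear under a semismoothness condition and a Lipschitz-type error bound, and the Newton-type methods of [9] allow a range of Hölder exponents. Finite termination of the proximal point method is known under sharpness conditions [18, 8].

Our purpose is to obtain fast convergence from the subproblems (2) alone, with bounded $c$, fixed $\sigma$, and an arbitrary exponent in (4). We prove the following.

* Algorithm 2.1 converges for every $T$ with a zero, and it retains the linear rate when (4) holds with $\alpha=1$ (Theorem 4).
* Suppose that (4) holds with any $\alpha>0$ and that the graph satisfies the smoothness condition of Definition 5, as piecewise $C^\infty$ graphs do. Then the iterates converge R-quadratically, with a bounded number of subproblems per iteration (Theorem 7). This is the main result. The algorithm needs no constant of the problem.
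* If $T$ is semialgebraic, at most one additional subproblem per iteration, with $\varepsilon=0$, produces an exact solution after finitely many iterations (Theorem 9).
* The hypotheses of Theorem 7 hold automatically for solvable monotone complementarity problems with analytic data, including semidefinite ones (Theorem 12).

Compared with [21], we work in finite dimensions, we assume smoothness or algebraic structure for the faster rates, and we require $\varepsilon$ to be zero or very small in the added subproblems. Proposition 10 shows that no deterministic method is superlinear if one of these restrictions, or (4), is simply omitted. We count subproblems only. Their centers come from auxiliary problems which do not involve $T$ but are expensive, and we make no claim of practical efficiency.

The idea is as follows. If the center $u$ is a solution, the only acceptable pair is $(y,v)=(u,0)$. Any other pair that satisfies the inequality in (2) lies off the graph, and so would violate a polynomial relation that the observed pairs nearly satisfy. We therefore choose the center at which even the least informative unsuccessful answer would be highly informative. Only a bounded number of such answers can occur.

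Several ingredients are borrowed. Information is measured by a regularized inverse Christoffel function, whose use for detecting algebraic relations in data is developed in [16]. The determinant argument is familiar from linear bandits [1]. Safeguarding fast trial steps by a convergent method is standard; see [22, 7]. The argument with arcs in Lemma 8 is akin to the proof that tame functions are semismooth [4]. To our knowledge, the rules for choosing the centers, and the rates they yield, are new.

## 2 The general framework

Fix $0<\underline c\le\bar c<\infty$ and $\sigma\in[0,1)$, and put

$$\gamma:=\frac{1-\sigma^2}{2}\min\{\underline c,1/\bar c\}\in(0,1/2],\qquad \beta:=4/\gamma .$$

**Definition 1** *A* call *at $u\in\mathbb R^n$ returns a triple $(y,v,\varepsilon)$ satisfying* (2) *for some $c\in[\underline c,\bar c]$. Its* answer *is the pair $(y,v)\in\mathbb R^{2n}$, and its* residual *is $r:=\|(y-u,v)\|$.*

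Nothing is assumed about which acceptable triple is returned. Expanding the square in (2) gives

$$\langle v,u-y\rangle-\varepsilon\ \ge\ \frac{1-\sigma^2}{2c}\left(\|cv\|^2+\|y-u\|^2\right)\ \ge\ \gamma r^2. \tag{5}$$

For $t>0$ define the closed cone

$$C_t:=\{(a,b)\in\mathbb R^n\times\mathbb R^n\mid \langle a,b\rangle\le-t\|(a,b)\|^2\}.$$

By (5), every answer at $u$ belongs to $(u,0)+C_\gamma$. If $r=0$, then $\varepsilon=0$ and $u\in S$. If $r>0$, then $v\neq0$.

We shall compare residuals through $Q:=I-(I+T)^{-1}$. This map is nonexpansive, its zero set is $S$, and $(u-Q(u),Q(u))\in\operatorname{gph}T$ for all $u$.

**Lemma 2** *A call at $u$ with residual $r$ satisfies*

$$\operatorname{dist}((y,v),\operatorname{gph}T)\le\sqrt{2\varepsilon},\qquad \gamma r/2\le\|Q(u)\|\le2r. \tag{6}$$

*If a call at another point $u'$ has residual $r'$, then*

$$r\le\beta\,(r'+\|u-u'\|). \tag{7}$$

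**Proof.** For $(y',v')\in\operatorname{gph}T$, the definition of $T^\varepsilon$ gives

$$\|(y,v)-(y',v')\|^2\le\|(y+v)-(y'+v')\|^2+2\varepsilon .$$

Choosing the graph point with $y'+v'=y+v$ proves the first inequality.

Now choose $(y',v')=(u-Q(u),Q(u))$. The right-hand side equals $r^2-2(\langle v,u-y\rangle-\varepsilon)\le r^2$, so $\|Q(u)\|\le\|v\|+r\le2r$. For the same pair, $\langle v-Q(u),y-u+Q(u)\rangle\ge-\varepsilon$. Together with (5), this yields

$$\gamma r^2\le\langle v,u-y\rangle-\varepsilon\le\langle Q(u),v-(y-u)\rangle\le2r\|Q(u)\|,$$

which completes (6). Finally, $r\le(2/\gamma)(\|Q(u')\|+\|u-u'\|)$ implies (7). ∎

A call followed by the update (3) will be named a *basic step*. The next lemma is essentially [21, Lemma 3].

**Lemma 3** *A basic step with residual $r>0$ satisfies*

$$\|u^+-x^*\|^2\le\|u-x^*\|^2-(1-\theta^2)\gamma^2r^2\qquad\text{for all }x^*\in S. \tag{8}$$

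*Along successive basic steps started at $u$, the residuals tend to zero, and the centers stay within $2\operatorname{dist}(u,S)$ of $u$.*

**Proof.** Put $s:=(\langle v,u-y\rangle-\varepsilon)/\|v\|$. By (5), $s\ge\gamma r$. Since $\langle v,y-x^*\rangle\ge-\varepsilon$, we have $\langle v,u-x^*\rangle\ge s\|v\|$. Hence

$$\|u^+-x^*\|^2\le\|u-x^*\|^2-\tau(2-\tau)s^2,$$

and (8) follows. Summing (8) shows that the residuals tend to zero. The last assertion follows by taking for $x^*$ the projection of $u$ onto $S$. ∎

For an integer $d\ge1$, let $\phi_d(z)$ be the vector of all monomials of degree at most $d^2$ in $z\in\mathbb R^{2n}$. Its length is

$$N(d):=\binom{2n+d^2}{2n}.$$

As a suitable $d$ is not known beforehand, the algorithm takes it from the list

$$1,\quad 1,2,\quad 1,2,3,\quad 1,2,3,4,\quad\dots \tag{9}$$

Every positive integer occurs infinitely often in (9), and no entry exceeds its predecessor by more than one.

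**Algorithm 2.1** *From any starting point, take basic steps until a call has residual at most $1/2$. Let $x^0$ be its center and $r_0$ its residual. Let $d_0$ be the first entry of* (9). *For $k=0,1,\dots$, proceed as follows.*

1. **(Set-up)** *With $d=d_k$, put*

$$\rho_k:=r_k^{1/d},\qquad A_k:=\{w\in C_\gamma\mid r_k^2\le\|w\|\le2\beta\rho_k\},\qquad G_0:=r_k^{2d}I_{N(d)} .$$

2. **(Trial Step)** *For $i=1,\dots,3N(d)$:*

   (a) *Define*
   $$\psi_i(u):=\min\left\{\phi_d(z)^\top G_{i-1}^{-1}\phi_d(z)\ \middle|\ z\in(u,0)+A_k\right\}.$$
   *In the ball $\|u-x^k\|\le\rho_k$, choose a point $u_i$ at which $\psi_i$ is at least half of its maximum over that ball.*

   (b) *Make a call at $u_i$ with $\varepsilon\le r_k^{2d}$, and let $z_i$ be its answer.*

   (c) *If the residual is at most $r_k^2$, denote it by $r_{k+1}$, set $x^{k+1}:=u_i$ and $d_{k+1}:=d_k$, and end the iteration. Otherwise set $G_i:=G_{i-1}+\phi_d(z_i)\phi_d(z_i)^\top$.*

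3. **(Safeguard Step)** *If no trial was accepted, take basic steps from $x^k$ until a call has residual at most $r_k^2$. Let $x^{k+1}$ be its center and $r_{k+1}$ its residual. Let $d_{k+1}$ be the next entry of* (9).

*Stop as soon as any call has residual zero.*

The set $A_k$ is compact, and it is nonempty because $(a,-a)\in C_\gamma$ for all $a$. Thus $\psi_i$ is continuous and $u_i$ exists. The initialization and Step 3 are finite by Lemma 3. The restriction in Step 2(b) concerns only $\varepsilon$, and it is met whenever $\varepsilon=0$, as in [20]. The error $cv+y-u$ may be as large as (2) permits.

## 3 Convergence analysis

A call with zero residual exhibits a solution. In Theorems 4 and 7 we therefore suppose that Algorithm 2.1 does not stop. By construction,

$$r_{k+1}\le r_k^2,\qquad r_k\le2^{-2^k},\qquad d_{k+1}\le d_k+1,\qquad d_k\le k+1. \tag{10}$$

We first check that the trial steps preserve global and linear convergence.

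**Theorem 4** *The sequence $\{x^k\}$ converges to some $\bar x\in S$. If* (4) *holds at $\bar x$ with $\alpha=1$, then an iterate with $\operatorname{dist}(x^k,S)\le\delta$ is obtained after $O(\log(1/\delta))$ calls, as $\delta\to0$.*

**Proof.** By (10), $\rho_k\le2^{-2^k/(k+1)}$, so $\sum_k\rho_k<\infty$. For $x^*\in S$, both Step 2 and Step 3 give

$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\rho_k .$$

Hence $\{\|x^k-x^*\|\}$ converges for every $x^*\in S$. In particular, $\{x^k\}$ has an accumulation point $\bar x$. By (6), $Q(\bar x)=0$. Taking $x^*=\bar x$ shows that $x^k\to\bar x$.

Suppose that (4) holds, for the moment with any $\alpha$. Applying it to $(u-Q(u),Q(u))$ and using (6), we find $L_1\ge1$ and a ball $U$ centered at $\bar x$ such that

$$\operatorname{dist}(u,S)\le L_1r^\alpha\quad\text{for every call at }u\in U. \tag{11}$$

Now let $\alpha=1$. By (8) and (11), basic steps started in $U$ remain there and reduce the distance to $S$ by a fixed factor smaller than one. Also, $r\le(2/\gamma)\operatorname{dist}(u,S)$ by (6). For large $k$, Step 3 therefore uses $O(\log(1/r_k))$ calls.

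Let $K$ be the first index with $r_K\le\delta/L_1$. For small $\delta$ we have $x^K\in U$, and hence $\operatorname{dist}(x^K,S)\le\delta$. By (10),

$$K=O(\log\log(1/\delta)),\qquad \sum_{k<K}\log(1/r_k)\le2\log(L_1/\delta).$$

Step 2 of iteration $k$ uses at most $3N(k+1)$ calls, which is a polynomial in $k$. The total is thus $O(\log(1/\delta))$. ∎

By monotonicity, the cone $\bar z+C_t$ meets the graph of $T$ only at $\bar z$, for any $\bar z\in\operatorname{gph}T$. Our smoothness assumption is that a smooth equation detects this to finite order.

**Definition 5** *An operator $T$ is* smoothly enclosed *at $\bar z\in\operatorname{gph}T$ if for every $t>0$ there are a neighborhood $V$ of $\bar z$, a $C^\infty$ function $g:V\to\mathbb R$ and an integer $m\ge1$ such that*

$$g=0\ \text{ on }V\cap\operatorname{gph}T,\qquad |g(z)|\ge\|z-\bar z\|^m\ \text{ for }z\in V\cap(\bar z+C_t). \tag{12}$$

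This condition involves no nonsingularity, and Section 4 verifies it for several classes of operators. The function $g$ appears only in the analysis. The next lemma is the central estimate.

**Lemma 6** *Let $x^*\in S$, and suppose that* (12) *holds at $\bar z=(x^*,0)$ with $t=\gamma$. For each integer $d>4m$ there is $\bar r>0$ with the following property. If*

$$d_k=d,\qquad r_k\le\bar r,\qquad \|x^k-x^*\|\le\rho_k,$$

*then iteration $k$ accepts a trial.*

**Proof.** Write $r=r_k$, $\rho=\rho_k$, $\phi=\phi_d$ and $N=N(d)$. Below, $r$ is sufficiently small, and $M_1,M_2,M_3$ depend only on $g$, $\bar z$, $d$, $n$ and $\gamma$. Suppose that all $3N$ trials are rejected.

By (7), the residual at $u_i$ is at most $\beta(r+\rho)\le2\beta\rho$. It exceeds $r^2$, so

$$z_i\in(u_i,0)+A_k,\qquad i=1,\dots,3N. \tag{13}$$

Thus the points $z_i$ and the set $\bar z+A_k$ lie in the ball of radius $(2+2\beta)\rho$ about $\bar z$.

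Let $p$ be the Taylor polynomial of degree $d^2$ of $g$ at $\bar z$, and write $p(z)=\pi^\top\phi(z)$. The vector $\pi$ does not depend on $k$. Since $\rho^{d^2}=r^d$, we have

$$|g(z)-p(z)|\le M_1r^d \tag{14}$$

on that ball. By (6) and Step 2(b), each $z_i$ is within $\sqrt2\,r^d$ of the graph, on which $g$ vanishes. As $g$ is Lipschitz near $\bar z$, (14) gives $|p(z_i)|\le M_2r^d$. Consequently,

$$\pi^\top G_{i-1}\pi=r^{2d}\|\pi\|^2+\sum_{j<i}p(z_j)^2\le M_3r^{2d}. \tag{15}$$

For $z\in\bar z+A_k$, on the other hand, (12) and (14) give

$$|p(z)|\ge r^{2m}-M_1r^d\ge r^{2m}/2 .$$

By the Cauchy–Schwarz inequality,

$$p(z)^2\le\left(\pi^\top G_{i-1}\pi\right)\left(\phi(z)^\top G_{i-1}^{-1}\phi(z)\right).$$

Using (15) and $d>4m$, we conclude that

$$\psi_i(x^*)\ge\frac{r^{4m-2d}}{4M_3}\ge2r^{-d}.$$

The point $x^*$ belongs to the ball in Step 2(a). By (13) and the choice of $u_i$,

$$\phi(z_i)^\top G_{i-1}^{-1}\phi(z_i)\ \ge\ \psi_i(u_i)\ \ge\ \tfrac12\psi_i(x^*)\ \ge\ r^{-d}.$$

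Since $\det G_i=\left(1+\phi(z_i)^\top G_{i-1}^{-1}\phi(z_i)\right)\det G_{i-1}$, it follows that

$$\det G_{3N}\ge r^{2dN}\,r^{-3dN}=r^{-dN}.$$

But the $z_i$ lie in a fixed bounded set, so the entries of $G_{3N}$ are bounded independently of $r$. For small $r$ this is a contradiction. ∎

We can now prove the main result. When $S$ is not a singleton, the error bound does not control $\|x^k-\bar x\|$, and so it does not by itself give the last hypothesis of Lemma 6. We verify that hypothesis only at iterations which reach Step 3, and this suffices.

**Theorem 7** *Let $\bar x$ be the limit of $\{x^k\}$. Suppose that* (4) *holds at $\bar x$ with some $\alpha\in(0,1]$, and that $T$ is smoothly enclosed at $(\bar x,0)$. Then Step 3 is executed only finitely often. There is an integer $\bar d$ such that, for all large $k$, iteration $k$ uses at most $3N(\bar d)$ calls and*

$$\|x^k-\bar x\|\le2\,r_k^{1/\bar d}\le2\cdot2^{-2^k/\bar d}.$$

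*In particular, an iterate with $\|x^k-\bar x\|\le\delta$ is obtained after $O(\log\log(1/\delta))$ calls, as $\delta\to0$.*

**Proof.** Take $g$ and $m$ from Definition 5 with $t=\gamma$, and fix an integer $d>\max\{4m,1/\alpha\}$. Suppose that Step 3 is executed infinitely often. Each execution advances one position in (9). Hence there is an infinite set $\mathcal K$ of iterations which have $d_k=d$ and execute Step 3.

By Lemma 3 and (11), for all large $j$,

$$\|x^{j+1}-x^j\|\le\begin{cases}\rho_j&\text{if iteration $j$ accepts a trial},\\ 2L_1r_j^\alpha&\text{if it executes Step 3}.\end{cases}$$

Let $k\in\mathcal K$ and $l\ge1$. By (10) and $d\ge2$,

$$r_{k+l}\le r_k^{2^l},\qquad d_{k+l}\le d+l\le(3/2)^l d,$$

and therefore $\rho_{k+l}\le\rho_k^{(4/3)^l}$. Iteration $k$ itself executes Step 3. For large $k\in\mathcal K$ we thus obtain

$$\|x^k-\bar x\|\le2L_1\sum_{l\ge0}r_k^{\alpha2^l}+\sum_{l\ge1}\rho_k^{(4/3)^l}=O(\rho_k^{\alpha d})+O(\rho_k^{4/3}).$$

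Since $\alpha d>1$, the right-hand side is eventually smaller than $\rho_k$. By Lemma 6 with $x^*=\bar x$, every large $k\in\mathcal K$ accepts a trial. This contradicts the definition of $\mathcal K$.

Hence $d_k$ is eventually equal to a constant $\bar d$, and all later iterations end in Step 2. For these iterations, $\|x^{k+1}-x^k\|\le\rho_k$ and $\rho_{k+1}\le\rho_k^2$. Once $\rho_k\le1/2$, summation gives $\|x^k-\bar x\|\le2\rho_k$. The remaining assertions follow from (10). ∎

The constants in Theorems 4 and 7, and the iteration from which the estimates hold, depend on the problem and on the run.

We turn to finite termination. Suppose that $T$ is *semialgebraic*, that is, its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Answers with $\varepsilon=0$ then satisfy exact polynomial relations. However, the algebraic set which these relations define may have nonmonotone sheets outside the graph. We remove such sheets by the following construction.

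For $Z\subset\mathbb R^{2n}$, let $Z^\circ$ be the set of those $z\in Z$ which have a neighborhood $V$ such that $Z\cap V$ is the graph of a monotone operator. For $P\subset\mathbb R^{2n}$ and $D\in\{1,2,\dots,\infty\}$, let $\mathcal Z_D(P)$ be the common zero set of the polynomials of degree at most $D$ that vanish on $P$. Thus $\mathcal Z_\infty(P)$ is the Zariski closure of $P$. Put $P^0:=P$ and

$$Z^i:=\mathcal Z_D(P^i),\qquad P^{i+1}:=P^i\setminus(Z^i)^\circ,\qquad \mathcal M_D(P):=\bigcup_{i=0}^n(Z^i)^\circ. \tag{16}$$

We use four facts from [3, Chapters 2 and 8].

* A set defined from semialgebraic sets by a first-order formula is semialgebraic.
* The dimension of a semialgebraic set equals that of its Zariski closure, and is preserved by semialgebraic injections.
* A nonempty semialgebraic set $E$ satisfies $\dim(\operatorname{cl}E\setminus E)<\dim E$, where $\dim\emptyset=-1$.
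* If $E$ is semialgebraic and $\bar z\in\operatorname{cl}E$, there is an arc $z(s)$, analytic at $s=0$, with $z(0)=\bar z$ and $z(s)\in E$ for small $s>0$.

**Lemma 8** *Let $T$ be semialgebraic, let $P$ be any subset of $\operatorname{gph}T$, and put $\mathcal M=\mathcal M_\infty(P)$. Then $P\subset\mathcal M$. Moreover, for each $\bar z\in\mathbb R^{2n}$ there is $\eta>0$ such that*

$$\bar z+w\notin\mathcal M\qquad\text{whenever } w\in C_\gamma,\ 0<\|w\|\le\eta .$$

**Proof.** The map $(y,v)\mapsto y+v$ is injective on $\operatorname{gph}T$, so $\dim Z^0\le n$.

Put $E:=Z^i\setminus\operatorname{gph}T$. A point of $P^i$ outside $\operatorname{cl}E$ has a neighborhood in $Z^i$ contained in $\operatorname{gph}T$, and so belongs to $(Z^i)^\circ$. Hence $P^{i+1}\subset\operatorname{cl}E\setminus E$. It follows that $Z^{i+1}$ is empty or has smaller dimension than $Z^i$. Therefore $P^{n+1}=\emptyset$, which means that $P\subset\mathcal M$.

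Suppose that the second assertion fails. Then, for some $i$, the point $\bar z$ is in the closure of the semialgebraic set $(Z^i)^\circ\cap(\bar z+(C_\gamma\setminus\{0\}))$. Take an analytic arc $z(s)=(y(s),v(s))$ with $z(0)=\bar z$ which lies in this set for small $s>0$, and write

$$z(s)=\bar z+s^q(a,b)+O(s^{q+1}),\qquad (a,b)\ne0,\quad q\ge1 .$$

Since $C_\gamma$ is a closed cone, $(a,b)\in C_\gamma$, and so $\langle a,b\rangle<0$. Thus, for small $s>0$,

$$\langle y'(s),v'(s)\rangle=q^2s^{2q-2}\left(\langle a,b\rangle+O(s)\right)<0 .$$

But $Z^i$ is monotone near $z(s)$, which forces $\langle y'(s),v'(s)\rangle\ge0$. This is a contradiction. ∎

The next procedure runs alongside a convergent method and does not change its iterates.

**Algorithm 3.1** *Let $\{x^k\}$ be given, together with a call at each $x^k$ having residual $r_k$. Let $D_0,D_1,\dots$ be the list* (9), *and put $P_0:=\emptyset$. For $k=0,1,\dots$, proceed as follows.*

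1. *Look for a point $u$ such that*

$$(u,0)+w\notin\mathcal M_{D_k}(P_k)\quad\text{whenever } w\in C_\gamma,\ 0<\|w\|\le\beta(r_k+\|u-x^k\|). \tag{17}$$

2. *If there is none, put $P_{k+1}:=P_k$. Otherwise make a call with $\varepsilon=0$ at any such $u$. Stop if its residual is zero, and otherwise add its answer to $P_k$ to obtain $P_{k+1}$.*

Condition (17) is a first-order formula in finitely many known real numbers. Step 1 can therefore be carried out in exact real algebraic arithmetic, by quantifier elimination. No description of $T$, and no bound on its degree, is needed.

**Theorem 9** *Let $T$ be semialgebraic, and suppose that $x^k\to\bar x\in S$. Then Algorithm 3.1 stops after finitely many iterations at a solution of* (1). *This applies, in particular, to any infinite sequence generated by Algorithm 2.1, or by the method* (2)–(3) *with $c\in[\underline c,\bar c]$.*

**Proof.** Suppose that the algorithm does not stop, and put $P:=\bigcup_kP_k\subset\operatorname{gph}T$. Let $P^i$, $Z^i$ and $\mathcal M$ be given by (16) for this $P$ and $D=\infty$. Choose a finite $D$ such that each of $Z^0,\dots,Z^n$ is defined by polynomials of degree at most $D$. Then $\mathcal Z_D(P^i)=Z^i$ for $i\le n$.

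Let $P^i_k$ and $Z^i_k$ be the sets (16) for $P_k$ and this $D$. We show by induction on $i\le n$ that $Z^i_k=Z^i$ for all large $k$. Suppose that this holds for all smaller indices. Then $P^i_k=P_k\cap P^i$ for large $k$, and these sets increase to $P^i$. The spaces of polynomials of degree at most $D$ vanishing on them are finite-dimensional and decreasing. They are therefore eventually equal to the space for $P^i$, which proves the claim. Consequently,

$$\mathcal M_D(P_k)=\mathcal M\qquad\text{for all large }k .$$

By (6), $r_k\to0$. Apply Lemma 8 at $\bar z=(\bar x,0)$. For every large $k$ with $D_k=D$, it shows that $\bar x$ satisfies (17). At such an iteration, a call is therefore made at some $u$ satisfying (17), and its residual is nonzero. By (5), (7) and (17), its answer lies outside $\mathcal M$. Yet this answer belongs to $P$, and $P\subset\mathcal M$ by Lemma 8. This is a contradiction. ∎

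We close this section by examining the restrictions in Theorem 7, using resisting oracles in the manner of [15]. A *deterministic method* chooses each center $u_j$ as a function of the earlier returned triples. Any approximations that it reports can be included among its centers.

**Proposition 10** *Let $c=1$, and fix a deterministic method. In each of the following settings there are a maximal monotone $T$ with a unique zero $x^*$, acceptable triples, and $\kappa>0$, such that $\|u_j-x^*\|\ge\kappa^j$ for all $j\ge1$.*

1. *$T(x)=x-x^*$ on $\mathbb R$, $\sigma>0$, and $\varepsilon$ is restricted only by* (2).
2. *$T:\mathbb R\to\mathbb R$ and $T^{-1}$ are Lipschitz, and the subproblems are solved exactly.*
3. *$T:\mathbb R\to\mathbb R$ is $C^\infty$, and the subproblems are solved exactly.*
4. *$T$ is affine on $\ell^2$, $T$ and $T^{-1}$ are Lipschitz, and the subproblems are solved exactly.*

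**Proof.** In the first three cases we construct nested closed intervals $I_j$, with $I_0=[0,1]$, and let $x^*$ be their common point.

*Case 1.* Let $I_{j-1}$ have length $\ell$. Let $I_j$ be its subinterval of length $\sigma\ell/4$ at an endpoint farthest from $u_j$. Then $\operatorname{dist}(u_j,I_j)\ge\ell/4$. Pick $s\in I_j$ and return

$$y=(u_j+s)/2,\qquad v=(u_j-s)/2,\qquad \varepsilon=\sigma^2v^2 .$$

The inequality in (2) holds with equality. The inclusion is equivalent to $(s-x^*)^2\le4\varepsilon$, which holds because $|s-x^*|\le\sigma\ell/4\le\sigma|u_j-s|$. Take $\kappa=\sigma/4$.

*Cases 2 and 3.* We construct a nondecreasing $Q$ with Lipschitz constant at most $1/2$, and set $T=Q\circ(I-Q)^{-1}$. The exact answer at $u$ is then $(u-Q(u),Q(u))$.

Let $I_j$ be the second or the fourth fifth of $I_{j-1}$, chosen so that $\operatorname{dist}(u_j,I_j)\ge5^{-j}/2$. Give $Q$ the values $-h_j$ and $h_j$ at the left and right endpoints of $I_j$. Interpolate on the two components of $I_{j-1}\setminus I_j$, and put $Q(x^*)=0$. The value $Q(u_j)$ is fixed once $I_j$ is chosen, so the construction is consistent, and we may take $\kappa=1/10$.

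In Case 2, take $h_j=5^{-j}/8$, linear interpolation, and slope $1/2$ outside $I_0$. All slopes lie in $[1/6,1/2]$.

In Case 3, take $h_j=5^{-(j+2)^2}$ and extend $Q$ by constants outside $I_0$. Interpolate by rescaling a fixed nondecreasing $C^\infty$ map of $[0,1]$ onto itself which is constant near the endpoints and has slope at most $2$. Then $Q'\le1/2$. On $I_{j-1}\setminus I_j$ the $l$-th derivative of $Q$ is $O(h_{j-1}5^{lj})$, which tends to zero as $j\to\infty$. Hence $Q$ and $T$ are $C^\infty$.

*Case 4.* Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1},u_1,\dots,u_j$. Let $We_i=e_{i+1}$, with $W=0$ on the orthogonal complement of all the $e_i$. Put

$$J(u)=\tfrac12u+\tfrac12e_1+\tfrac14Wu,\qquad T=J^{-1}-I.$$

The map $2J-I$ is a contraction, and the linear parts of $J$ and $I-J$ are invertible. Thus $T$ has the stated properties. The value $J(u_j)$ depends only on $u_j$ and $e_1,\dots,e_j$. The zero of $T$ is $x^*=\sum_i2^{1-i}e_i$, and $\|u_j-x^*\|\ge\langle x^*-u_j,e_j\rangle=2^{1-j}$. ∎

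## 4 Piecewise smooth operators and monotone complementarity problems

We now verify the hypotheses of Theorem 7. We use the Łojasiewicz inequality [2, Theorem 6.4]: if $f$ and $h$ are continuous subanalytic functions on a compact subanalytic set, and $f^{-1}(0)\subset h^{-1}(0)$, then $|h|^m\le M|f|$ on that set for some $m\ge1$ and $M>0$.

Suppose that $\operatorname{gph}T$ is subanalytic. Take $f=\|v\|$ and $h=\operatorname{dist}(y,S)$ on the intersection of the graph with a closed ball about $(\bar x,0)$. This shows that (4) holds, with some exponent, at every solution.

Say that the graph of $T$ is *piecewise $C^\infty$* near $\bar z$ if, in some open neighborhood $V$ of $\bar z$, it is covered by finitely many manifolds

$$\Sigma_i=\{z\in V\mid h_i(z)=0\},$$

where each $h_i:V\to\mathbb R^n$ is $C^\infty$ with surjective derivative. This holds if $T$, or its resolvent, is a continuous selection of finitely many $C^\infty$ maps. It also holds for the normal cone operator of a polyhedron.

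**Proposition 11**

1. *A maximal monotone operator whose graph is piecewise $C^\infty$ near a point $\bar z$ of the graph is smoothly enclosed at $\bar z$.*
2. *The normal cone operator of the positive semidefinite cone is smoothly enclosed at every point of its graph.*
3. *If $B_i$ is smoothly enclosed at $(x_i,b_i)$ for $i=1,2$, then $B_1\times B_2$ is smoothly enclosed at $((x_1,x_2),(b_1,b_2))$.*
4. *Let $B$ be smoothly enclosed at $(\bar x,\bar b)$, and let $F$ be $C^\infty$ near $\bar x$, with $\langle F'(\bar x)a,a\rangle\ge0$ for all $a$. Then $F+B$ is smoothly enclosed at $\bar z=(\bar x,F(\bar x)+\bar b)$.*

**Proof.** Fix $t>0$. A positive constant factor in the inequality of (12) can be absorbed by increasing $m$ and shrinking $V$.

*Item 1.* The set $\Gamma:=V\cap\operatorname{gph}T$ is homeomorphic to an open subset of $\mathbb R^n$, through $(y,v)\mapsto y+v$. Let $O_i$ be the interior of $\Gamma\cap\Sigma_i$ relative to $\Gamma$. The sets $\Gamma\cap\Sigma_i$ form a finite closed cover of $\Gamma$, so $\bigcup_iO_i$ is dense in $\Gamma$. After shrinking $V$, we may therefore discard every $\Sigma_i$ with $\bar z\notin\operatorname{cl}O_i$.

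By invariance of domain, $O_i$ is open in $\Sigma_i$. Monotonicity then gives $\langle a,b\rangle\ge0$ for all vectors $(a,b)$ tangent to $\Sigma_i$ at points of $O_i$. By continuity of the tangent spaces, the same holds at $\bar z$. Thus $\ker h_i'(\bar z)\cap C_t=\{0\}$. Hence, for some $\kappa>0$, we have $\|h_i(z)\|\ge\kappa\|z-\bar z\|$ for all $z\in\bar z+C_t$ near $\bar z$. Take $g=\prod_i\|h_i\|^2$.

*Item 2.* The graph consists of the pairs $(X,-Y)$ of symmetric matrices with $X,Y\succeq0$ and $XY=0$. Let $\bar z=(\bar X,-\bar Y)$, and take $g=\|XY\|^2$ with the Frobenius norm. By the Łojasiewicz inequality, it suffices to show that $\bar z$ is an isolated zero of $g$ in $\bar z+C_t$.

Suppose not. Then there are symmetric pairs $(X,Y)\to(\bar X,\bar Y)$ with $XY=0$, whose normalized differences from $(\bar X,\bar Y)$ converge to a pair $(A,B)$ with $\langle A,B\rangle>0$. Choose an orthonormal basis in which $\bar X=\operatorname{diag}(\lambda_i)$ and $\bar Y=\operatorname{diag}(\mu_i)$. The first-order terms in $XY=0$ give

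$$\lambda_iB_{ij}+\mu_jA_{ij}=0\qquad\text{for all }i,j .$$

If $\lambda_i>0$, this implies $A_{ij}B_{ij}\le0$ for all $j$. If $\mu_i>0$, the equation with $i$ and $j$ interchanged implies the same. If $\lambda_i=\mu_i=0$, then

$$0=(XY)_{ii}=\sum_j(X-\bar X)_{ij}(Y-\bar Y)_{ij},$$

and so $\sum_jA_{ij}B_{ij}=0$. Summing over $i$ gives $\langle A,B\rangle\le0$, a contradiction.

*Item 3.* If $w=(a,b)\in C_t$, then one block $w_i=(a_i,b_i)$ satisfies $-\langle a_i,b_i\rangle\ge(t/2)\|w\|^2$. This implies $w_i\in C_{t/2}$ and $\|w_i\|^2\ge t\|w\|^2$. Take $g=g_1^2+g_2^2$, where $g_i$ satisfies (12) for $B_i$ and $t/2$.

*Item 4.* The local diffeomorphism $\Phi(y,v)=(y,v-F(y))$ maps the graph of $F+B$ to that of $B$. For small $(a,b)\in C_t$, write $\Phi(\bar z+(a,b))-\Phi(\bar z)=(a,b')$. Then $b'=b-F'(\bar x)a+o(\|a\|)$, and hence

$$\langle a,b'\rangle\le-(t/2)\|(a,b)\|^2 .$$

The norms of $(a,b)$ and $(a,b')$ are comparable, so $(a,b')\in C_{t'}$ for a fixed $t'>0$. Take $g=g_B\circ\Phi$, where $g_B$ satisfies (12) for $B$ and $t'$. ∎

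Consider now the variational inequality

$$0\in F(x)+N_K(x), \tag{18}$$

where $N_K$ is the normal cone operator of a closed convex set $K$. For $K=\mathbb R^n_+$ this is the nonlinear complementarity problem.

**Theorem 12** *Let $K$ be a finite product of polyhedra and positive semidefinite cones. Let $F:\mathbb R^n\to\mathbb R^n$ be real analytic, and monotone on a convex set which contains $K$ and has nonempty interior. Suppose that* (18) *has a solution, and put $T=F+N_K$.*

*From any starting point, Algorithm 2.1 either stops at a solution or converges to a solution $\bar x$. In the latter case it reaches $\|x^k-\bar x\|\le\delta$ after $O(\log\log(1/\delta))$ calls. If $F$ is polynomial, then running Algorithm 3.1 alongside it yields an exact solution after finitely many calls.*

**Proof.** Since $F$ is continuous and monotone on $K$, the operator $T$ is maximal monotone [17, Theorem 3]. Its graph is the preimage of the semialgebraic set $\operatorname{gph}N_K$ under the analytic map $(y,v)\mapsto(y,v-F(y))$. It is therefore subanalytic, and (4) holds at every solution.

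The inequality $\langle F'(x)a,a\rangle\ge0$ holds in the interior of the convex set on which $F$ is monotone, and by continuity on $K$. By Proposition 11, $T$ is smoothly enclosed at every point of its graph. The first assertion follows from Theorems 4 and 7. If $F$ is polynomial, then $T$ is semialgebraic, and Theorem 9 applies. ∎

If $F$ is Lipschitz on $\mathbb R^n$ with constant $\ell$, a call for (18) can be made explicitly, by the forward–backward step used in [23]. For $0<c\le\sigma/\ell$, set

$$y=\operatorname{proj}_K(u-cF(u)),\qquad v=F(y)-F(u)+(u-y)/c,\qquad \varepsilon=0 .$$

Then $v\in T(y)$ and $\|cv+y-u\|=c\|F(y)-F(u)\|\le\sigma\|y-u\|$, so (2) holds. In this case Theorem 12 bounds the number of evaluations of $F$ and of projections onto $K$.

The superlinear result for complementarity problems in [21, Section 4] uses Jacobians and assumes co-coercivity, a b-regular solution, $c_k\to\infty$ and $\sigma_k\to0$. Theorem 12 needs none of these, and it assumes neither strict complementarity nor isolated solutions. In exchange, it requires analytic data and much more auxiliary computation.
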